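# The Cost of Learning in Deep Weight Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant weight-space networks can approximate every continuous property of the function represented by their input. It has remained unclear when gradient descent can find such a network, and how it should be initialized. We study both questions in the noisy-gradient model, for random sine networks of width $n$ and depth $M$. Consider deciding whether the input network is increasing at a point. An MLP on the flattened weights needs training cost $n^{\Omega(M)}$, with or without permutation augmentation. Equivariance removes the dependence on width, but a barrier in depth remains. Every Deep Weight-Space Network (DWSNet) whose blocks are initialized independently and symmetrically needs cost $2^{\Omega(M)}$, at any size, under SGD and Adam alike. Drawing the blocks once and reusing them across layers can reduce the cost to $O(M^9)$ without changing the distribution of any single block. The barrier also holds for ReLU inputs. At large width, the gap in depth extends to arbitrary labelled image datasets fitted by posterior sampling.

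## 1. Introduction

Neural networks are increasingly used as data. A collection of implicit neural representations (INRs) is a dataset of images or shapes, and one would like to classify its members from their weights. Navon et al. (2023) introduced DWSNets for this purpose. In their experiments, DWSNets outperformed MLPs trained with permutation augmentation by a wide margin. They also reported that DWSNets were hard to train on some tasks, suspected the initialization, and left its analysis open.

Approximation theory explains neither observation. MLPs are universal, and the main equivariant architectures are now known to be equally expressive and universal for continuous properties of the represented function (Dayan et al., 2026). We therefore ask: *"What must an architecture and its initialization know about the input network for gradient descent to learn what that network computes?"*

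**Our approach.** The design of DWSNets starts from transformations that preserve the input function. We study transformations that change the function but that the *training procedure* cannot perceive. A randomly initialized MLP has no preference between a weight and its negative. A DWSNet reads all entries of a matrix with the same parameters, which removes almost all of this ambiguity. However, it reads different matrices with independent parameters, so one unknown sign remains for each layer.

We show that these signs behave like a combination lock. Each wrong sign multiplies our bound on the correlation with the label by a constant smaller than one, so a typical guess gives an exponentially small signal. The main difficulty is to prove this at polynomial width, where the fluctuations of a random network are far larger than the correlation being bounded. We then give an initialization that shares its random choices across layers and learns at polynomial cost.

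**Contributions.** (1) We prove an $n^{\Omega(M)}$ lower bound for unstructured learners, which permutation augmentation does not reduce. (2) We prove a $2^{\Omega(M)}$ lower bound for independently initialized DWSNets. (3) We give a random initialization whose cost is polynomial in depth and independent of width. Thus models with the same expressive power can be exponentially far apart as learners.

## 2. Previous Work

Navon et al. (2023) and Zhou et al. (2023) characterized linear equivariant layers on weight spaces. Both constructions have separate parameters for each layer of the input. Graph metanetworks (Lim et al., 2024; Kofinas et al., 2024) share parameters across layers. Dayan et al. (2026) proved that these families are expressively equivalent, and Ma et al. (2026) studied transfer across widths. Probing methods evaluate the input network on selected points (Kahana et al., 2025), and Sarangi et al. (2026) studied their universality. We are not aware of earlier lower bounds on the training cost of DWSNets in terms of the depth of their input.

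Symmetries of a learning algorithm are an established source of lower bounds (Ng, 2004; Shamir, 2018). They separate fully connected from convolutional networks (Li et al., 2021; Malach & Shalev-Shwartz, 2021). Kiani et al. (2024) constructed invariant function classes that are hard to learn.

Our Lemma 4.1 is a version of the argument of Abbe & Sandon (2020) and Abbe & Boix-Adserà (2022). The new ingredients are the correlation estimates to which we apply it, and the initialization. We also use kernel recursions (Poole et al., 2016), Gaussian conditioning (Bolthausen, 2014), mirrored channels (Balduzzi et al., 2017) and random Fourier features (Rahimi & Recht, 2007). The idea of running a forward pass inside a DWSNet is due to Navon et al.

## 3. Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\circ$ for the entrywise product of vectors. The positive constants $c,C$ may change between lines and never depend on $n$ or $M$.

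**Input networks.** A weight vector $v=[W_m,b_m]_{m\in[M]}$, with $M\ge3$, hidden width $n$ and scalar output, represents
$$h_0=x,\qquad h_m=\sigma(W_mh_{m-1}+b_m),\qquad f_v(x)=W_Mh_{M-1}+b_M .$$
We use two laws $\mu$ on $v$. In both, all entries are independent and those of $W_1$ are $N(0,1)$.

- *Sine networks:* $\sigma=\sin$, the other weights are $N(0,2/n)$, and the biases are uniform on $[-\pi,\pi]$. The variance $2/n$ is that of Sitzmann et al. (2020).
- *ReLU networks:* the other weights are $N(0,2\varrho/n)$ for a fixed $\varrho\in(0,1)$, and the biases are $N(0,1)$.

Inputs are sine networks unless stated otherwise.

**Tasks.** A task $\mathcal D$ is a joint law of $v$ and a label $y\in\{\pm1\}$, of the form $p_y(v)\,\mu(dv)$. Put $\nu_y=\mathbb E_\mu p_y$. The best constant prediction has accuracy $\max_y\nu_y$.

In the *slope task*, $v\sim\mu$ and $y=g(v):=\operatorname{sign}\partial_1f_v(0)$, with $\operatorname{sign}0=1$.

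Given distinct points $X=(x_0,\dots,x_q)$, define the contrasts
$$r(v)=\sqrt M\,\big(f_v(x_j)-f_v(x_0)\big)_{j\in[q]} .$$
This normalization gives $\mathbb E_\mu r_j^2\le4$ (Lemma C.1). A *contrast task with bound $B$* is a task in which each $p_y$ is a function of $r(v)$ with values in $[0,B]$.

Any label determined by $r(v)$ gives such a task, with $B=1$. So does any labelled distribution of images $I\in[-1,1]^q$, when each image is fitted by an INR drawn from the posterior proportional to $e^{-\beta|r(v)-I|^2}\mu(dv)$. By Jensen's inequality the normalizing constant is at least $e^{-5\beta q}$, so one can take $B=e^{5\beta q}$.

**DWSNets.** A DWSNet alternates pointwise nonlinearities with affine maps that are equivariant to permutations of hidden neurons, and ends with an invariant readout. Each affine map is a sum of blocks. A block reads one weight or bias space, is linear in its own parameters, and is built from sum pooling, broadcasting and dense maps (Navon et al., 2023, Theorem 5.1). We allow skip connections, through which later affine maps also read $v$.

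**Gradient learners.** A learner has a model $F(v;\theta)$, a loss $\ell$ and a random initialization $\theta_0$. Some parameters may be frozen, and these are omitted from gradients. At step $t<T$ it receives
$$o_t=\mathbb E_{\mathcal D}\big[\operatorname{clip}\nabla_\theta\ell(F(v;\theta_t),y)\big]+\tau\xi_t .$$
Here clip is projection onto the unit ball, $\xi_t$ is standard Gaussian, and $0<\tau\le1$. The learner computes $\theta_{t+1}$ from $(\theta_0,o_0,\dots,o_t)$ and finally predicts $\operatorname{sign}F(v;\theta_T)$. Accuracy is averaged over all randomness.

The *cost* is $T/\tau^2$, with $T\ge1$. Batch noise spread evenly over the parameters has variance about $1/(\text{batch size}\times\text{parameters})$ per coordinate, so the cost is a proxy for steps × batch size × parameters. Our lower bounds place no limit on model size.

Slope and contrast tasks are invariant under neuron permutations. Permutation augmentation therefore leaves $o_t$ unchanged.

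## 4. Sign Symmetries of Training

We consider two groups that preserve $\mu$.

- For $J\subseteq\{2,\dots,M-1\}$, the group $\Gamma_{\rm layer}(J)$ negates any collection of the matrices $W_m$, $m\in J$.
- For $J\subseteq\{1,\dots,M-1\}$, the group $\Gamma_{\rm row}(J)$ negates the incoming weights and bias of any collection of neurons in layers $m\in J$.

When $J$ is omitted, it is the full range. In general these transformations change $f_v$.

A learner is *$\Gamma$-blind* if, for each $\gamma\in\Gamma$, there is a coordinatewise sign change $S_\gamma$ of the parameters such that:

1. $F(\gamma v;S_\gamma\theta)=F(v;\theta)$;
2. $S_\gamma$ preserves the law of $\theta_0$;
3. $S_\gamma$ commutes with the update rule.

SGD, momentum, Adam and AdamW satisfy the third condition.

An MLP with independent symmetric first-layer weights is *row-blind*: negate the parameters that read the affected entries. A DWSNet with independent symmetric blocks is *layer-blind*: negate the blocks that read $W_m$. This includes the scaled Xavier initialization of Navon et al., with any choice of scales. What follows the layers that read $v$ is irrelevant.

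For a character $\chi$ of $\Gamma$, let $P_\chi p=\mathbb E_\gamma[\chi(\gamma)\,p(\gamma\,\cdot)]$, with $\gamma$ uniform. These are mutually orthogonal projections of $L^2(\mu)$. Define
$$\Delta(\Gamma)=\max_{y,\chi}\|P_\chi(p_y-\nu_y)\|_{L^2(\mu)}^2 .$$
Since $\|P_\chi p\|^2=\langle p,P_\chi p\rangle$,
$$\Delta(\Gamma)\le\max_y\mathbb E_\gamma\big|\operatorname{Cov}_\mu\big(p_y(v),p_y(\gamma v)\big)\big|. \tag{1}$$

**Lemma 4.1.** *A $\Gamma$-blind learner has accuracy at most $\max_y\nu_y+3\sqrt{\Delta(\Gamma)\cdot\mathrm{cost}}$.*

The proof is in Appendix A.

## 5. The Cost of Width and Depth

### 5.1 Overview and Main Results

**Theorem 5.1 (Three regimes of learning).** *There are absolute constants $c,C$ such that the following hold for the slope task whenever $n\ge CM^6$.*

1. *Every row-blind learner with accuracy at least $0.6$ has cost at least $c\,n^{(M-1)/4}$.*
2. *Every layer-blind learner with accuracy at least $0.6$ has cost at least $c\,(5/4)^M$. Some layer-blind DWSNet reaches accuracy $0.99$ at cost at most $C\,4^MM^9$.*
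3. *The same DWSNet, with an initialization shared across layers, reaches accuracy $0.99$ at cost at most $CM^9$.*

The lower bounds follow from Lemma 4.1 and Theorem 5.2. The upper bounds follow from Theorem 6.1. In particular, the optimal layer-blind cost is $2^{\Theta(M)}$. At $n=\Theta(M^6)$, this is exponential in a fixed power of the input size.

### 5.2 Decay of Correlation Across Layers

The next result charges a separate factor for each layer to which the learner is blind.

**Theorem 5.2 (The price of each layer).** *For the slope task with $n\ge CM^6$,*
$$\Delta(\Gamma_{\rm layer}(J))\le C\,(4/5)^{|J|},\qquad \Delta(\Gamma_{\rm row}(J))\le n^{-|J|/4}.$$
*For ReLU networks, the first bound holds with $4/5$ replaced by a constant smaller than one. The constants then depend on $\varrho$.*

**Methodology.** Comparing with the infinite-width limit would leave an error that is only polynomially small in $n$. We instead compare two finite-width processes. After conditioning on the forward passes of $v$ and $\gamma v$, the correlation between their derivatives is governed by a five-dimensional Markov chain. We run this chain alongside a copy whose label correlation is exactly zero by symmetry. The two copies use the same noise. Finite-width fluctuations then perturb the rate at which they approach each other, but add no error term of their own. The proof is in Appendix B.

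### 5.3 Extension to All Contrast Tasks

At large width, the barrier applies to every contrast task.

**Theorem 5.3.** *For every contrast task with bound $B$, and all $n\ge2$,*
$$\Delta(\Gamma_{\rm layer})\le C_XB^2\Big(0.7^M+M^2\sqrt{\tfrac{\log n}{n}}\Big),\qquad \Delta(\Gamma_{\rm row})\le C_XB^2M^2\sqrt{\tfrac{\log n}{n}},$$
*where $C_X$ depends only on $X$.*

Fix any labelled image distribution and fit it by posterior sampling as in Section 3. To beat a constant prediction by a fixed margin, an MLP must pay a cost that diverges with the width. An independently initialized DWSNet must pay $2^{\Omega(M)}$ once the width is large enough. The proof is in Appendix C.

### 5.4 Extension to Other Input Networks

Without biases, a counting argument covers every odd activation and requires no large width.

**Proposition 5.4.** *Let $\sigma$ be odd, let $n$ be even, and set all biases to zero. Let the matrices be independent, each with i.i.d. symmetric entries. Suppose that the label $g$ depends only on $f_v$ and, almost surely, changes sign when $f_v$ does. Then $\Delta(\Gamma_{\rm row})\le\frac14n^{-(M-1)}$.*

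The proof is in Appendix A.

## 6. A Coherent Initialization

Our model consists of $R$ independent *heads*. A head has four scalar parameters $(\alpha_m,\omega_m,\beta_m,\phi_m)$ for each $m=2,\dots,M$. For each $x\in X$, it starts from $\hat u_1=W_1x$ and computes
$$Z_m^{\pm}(i,j)=\sin\big(\hat u_{m-1}(j)+\beta_mb_{m-1}(j)+\phi_m\pm\omega_mW_m(i,j)\big),$$
$$\hat u_m(i)=\frac{\alpha_m}{2}\sum_j\big(Z_m^+(i,j)-Z_m^-(i,j)\big). \tag{2}$$
These are DWSNet blocks with a sine nonlinearity: broadcasting to a weight space, the identity on that space, and pooling to a bias space.

The head outputs $\psi(v)=\sin(w\cdot\hat r+\phi_0)$, where $\hat r_j=\sqrt M(\hat u_M(x_j)-\hat u_M(x_0))$ and $(w,\phi_0)$ is standard Gaussian. The model is
$$F(v;\theta)=R^{-1/2}\sum_{k\le R}\theta_k\psi_k(v).$$
We freeze the heads and train $\theta$ from zero with the hinge loss.

We compare three initializations of a head.

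- *Coherent:* draw one standard Gaussian $(\alpha,\omega,\beta,\phi)$ and use it for all $m$.
- *Scrambled:* do the same, then multiply each $\omega_m$, $m<M$, by an independent uniform sign.
- *Independent:* draw a new standard Gaussian quadruple for each $m$.

The parameters of any one layer have the same law in all three cases. The last two learners are layer-blind. None of the three initializations depends on the labels.

**Theorem 6.1 (Learning at a cost independent of width).** *Fix $q$, $B$, $\varepsilon>0$ and a continuous $H:\mathbb R^q\to[-1,1]$. There is $C=C(q,B,\varepsilon,H)$ with the following property. Let $n\ge CM^{3/2}$, let $X$ be any $q+1$ points, and let $\mathcal D$ be any task with $p_y\le B$. For suitable $R,T,\tau$, averaged noisy gradient descent has error at most*
$$\mathbb E_{\mathcal D}|y-H(r(v))|+\varepsilon .$$
*Its cost is at most $CM^9$ for the coherent initialization, $C4^MM^9$ for the scrambled one, and $(CM)^{9M}$ for the independent one. On the slope task, with $q=1$ and a suitable $X$, it reaches error $\varepsilon$ within the same bounds, with $C=C(\varepsilon)$.*

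The construction has two parts with different roles. Mirroring makes each summand in (2) odd in its weight, so errors do not accumulate across the width. Coherence means that a head that is accurate on one layer is accurate on all of them. The proof is in Appendix D.

## 7. Conclusion and Future Work

Equivariance and initialization remove different obstacles to learning in weight spaces. On the slope task, sharing parameters within each matrix lowers the cost from $n^{\Omega(M)}$ to $2^{\Theta(M)}$. Sharing the initialization across matrices lowers it to a polynomial. Navon et al. suggested sharing between inner layers as a way to accommodate different architectures. Our results show that it can matter exponentially even when the architecture is fixed.

**Limitations.** The lower bounds concern noisy gradients and inputs that are random or sampled from a posterior. They do not cover noiseless small-batch training, collections of networks trained by Adam, weight alignment as preprocessing, or max pooling applied directly to the input. They are asymptotic and do not account for any particular failure at small depth. The upper bound is for sine inputs and trains only the readout. Its constants can grow exponentially with the number of pixels.

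**Future work.** Natural next steps are to analyze training of all parameters from a coherent initialization, and to determine the cost of learning after alignment.

## A. Proofs of Lemma 4.1 and Proposition 5.4

*Proof of Lemma 4.1.* Let $\mathcal D_\gamma$ be the law of $(\gamma v,y)$. Since $\gamma$ is an involution preserving $\mu$, its densities are $p_y(\gamma\,\cdot)$. Let $\mathcal D_0$ be the task with constant densities $\nu_y$. Write $\bar p_y=p_y-\nu_y$ and $\Delta=\Delta(\Gamma)$.

Let $\varphi(v,y)$ be vector-valued with $|\varphi|\le1$. We have $\bar p_y(\gamma\,\cdot)=\sum_\chi\chi(\gamma)P_\chi\bar p_y$. Orthogonality of characters and Bessel's inequality give
$$\mathbb E_\gamma\big|\mathbb E_\mu[\varphi(v,y)\bar p_y(\gamma v)]\big|^2=\sum_\chi\big|\mathbb E_\mu[\varphi(v,y)P_\chi\bar p_y(v)]\big|^2\le\Delta .$$
Summing over the two labels,
$$\mathbb E_\gamma\big|\mathbb E_{\mathcal D_\gamma}\varphi-\mathbb E_{\mathcal D_0}\varphi\big|^2\le4\Delta. \tag{3}$$

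Let $\mathbb P_\gamma$ and $\mathbb P_0$ be the laws of $(\theta_0,o_0,\dots,o_{T-1})$ when training on $\mathcal D_\gamma$ and $\mathcal D_0$. Given the past, each observation is Gaussian with covariance $\tau^2I$. The law $\mathbb P_0$ does not depend on $\gamma$, so the chain rule and (3) give
$$\mathbb E_\gamma\mathrm{KL}(\mathbb P_0\|\mathbb P_\gamma)\le2T\Delta/\tau^2 .$$
By Pinsker's inequality, the average total variation distance is at most $\sqrt{T\Delta}/\tau$.

Every predictor has accuracy at most $\max_y\nu_y$ on $\mathcal D_0$. Apply (3) to its indicator of success. A predictor trained under $\mathbb P_0$ then has accuracy at most $\max_y\nu_y+2\sqrt\Delta$ on $\mathcal D_\gamma$, on average over $\gamma$. Training under $\mathbb P_\gamma$ adds at most $\sqrt{T\Delta}/\tau$.

Finally, applying $S_\gamma$ to the initialization and the noise turns a run on $\mathcal D$ into a run on $\mathcal D_\gamma$ with the same accuracy. The average over $\gamma$ therefore equals the accuracy on $\mathcal D$. Since the cost is at least one, the claim follows. ∎

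*Proof of Proposition 5.4.* Characters are indexed by tuples $(S_1,\dots,S_{M-1})$ of subsets of $[n]$. Negating every row of one layer negates $f_v$, and hence $g$. Thus $P_\chi g=0$ unless every $|S_m|$ is odd.

Neuron permutations preserve $g$ and the law of the weights, and they permute these characters. Hence $\|P_\chi g\|$ depends only on the sizes $|S_m|$. As $n$ is even, each nonzero value is shared by at least $\prod_m\binom n{|S_m|}\ge n^{M-1}$ characters. The squared norms sum to one, and $p_y-\nu_y=yg/2$. ∎

## B. Proof of Theorem 5.2

Put $\eta=n^{-1/3}$. Increasing the constant in $n\ge CM^6$ makes $M^2\eta$ as small as needed. We may assume $J\neq\emptyset$. Since $p_y=(1+yg)/2$, by (1) it suffices to bound $\mathbb E_\gamma|\operatorname{Cov}(g(v),g(\gamma v))|$.

**Step 1: The two networks.** Write $\gamma$ as signs $t_m\in\{\pm1\}$ and $e_m\in\{\pm1\}^n$. For the layer group, the $t_m$ with $m\in J$ are uniform. For the row group, the $e_m$ with $m\in J$ are uniform. All other signs equal $1$. Call layer $m$ *active* if $t_m=-1$ in the first case, or if $m\in J$ in the second.

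Tildes denote quantities of $\gamma v$. At $x=0$ the preactivations are
$$z_m=W_mh_{m-1}+b_m,\qquad\tilde z_m=e_m\circ(t_mW_m\tilde h_{m-1}+b_m).$$
Define the gates
$$D_m=\sqrt2\operatorname{diag}\sigma'(z_m),\qquad\tilde D_m=\sqrt2\,t_m\operatorname{diag}\big(e_m\circ\sigma'(\tilde z_m)\big).$$
Let $\delta_m,\tilde\delta_m$ be the unit vectors along $\partial_1h_m,\partial_1\tilde h_m$. They are the normalizations of $D_mW_m\delta_{m-1}$ and $\tilde D_mW_m\tilde\delta_{m-1}$.

Outside a null set, these vectors are defined unless all gates of some layer vanish. That event has probability at most $2M2^{-n}$. By symmetry of $W_M$, the same bound holds for $|\mathbb Eg|$. Put $c_m=\langle\delta_m,\tilde\delta_m\rangle$. Averaging over the Gaussian vector $W_M$ gives
$$\operatorname{Cov}(g(v),g(\gamma v))=\tfrac2\pi\,\mathbb E[\arcsin c_{M-1}\mid\gamma]+O(M2^{-n}). \tag{4}$$

**Step 2: A five-dimensional chain.** Choose $Q_m\in\mathbb R^{n\times2}$, measurably from $(h_m,\tilde h_m)$, with orthonormal columns whose span contains both vectors. For $2\le m<M$, generate $W_m$ as the appropriate multiple of
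$$\bar W_m=U_mQ_{m-1}^T+V_m(I-Q_{m-1}Q_{m-1}^T),$$
where $U_m\in\mathbb R^{n\times2}$ and $V_m\in\mathbb R^{n\times n}$ are fresh standard Gaussian matrices. Given the earlier layers, $\bar W_m$ is standard Gaussian, as required. Let $U_1$ be an unused Gaussian matrix.

The *environment* $(\gamma,(b_m),(U_m))$ determines all activations, gates and matrices $Q_m$. It is independent of $W_1$ and of the $V_m$.

The state after layer $m$ is
$$s_m=(a,\tilde a,c)=(Q_m^T\delta_m,\;Q_m^T\tilde\delta_m,\;c_m),\qquad\|s\|=\max(|a|,|\tilde a|,|c|).$$
Associate with it two unit vectors in $\mathbb R^4$ with inner product $c$:
$$p=\big(a,\sqrt{1-|a|^2},0\big),\qquad\tilde p=\big(\tilde a,\rho,\sqrt{1-|\tilde a|^2-\rho^2}\big),\qquad\rho=\frac{c-a\cdot\tilde a}{\sqrt{1-|a|^2}} .$$
Set $\rho=0$ if $|a|=1$.

Let $Y=[U_m,\xi_m,\xi'_m]\in\mathbb R^{n\times4}$, with two fresh Gaussian columns. Given the environment and the earlier states, $(\bar W_m\delta_{m-1},\bar W_m\tilde\delta_{m-1})$ has the law of $(Yp,Y\tilde p)$, since both are Gaussian with the same mean and covariance. Dropping the index $m$, define
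$$N=\frac{Y^TD^2Y}n,\quad\tilde N=\frac{Y^T\tilde D^2Y}n,\quad K=\frac{Y^TD\tilde DY}n,\quad A=\frac{Q^TDY}{\sqrt n},\quad\tilde A=\frac{Q^T\tilde DY}{\sqrt n}.$$
Given the environment, the states form a Markov chain with $s_m=\Phi_m(s_{m-1})$, where
$$\Phi_m(s)=\left(\frac{Ap}{\sqrt{p^TNp}},\;\frac{\tilde A\tilde p}{\sqrt{\tilde p^T\tilde N\tilde p}},\;\frac{p^TK\tilde p}{\sqrt{p^TNp\cdot\tilde p^T\tilde N\tilde p}}\right). \tag{5}$$
The first layer is included by taking $s_0=(0,0,1)$. If a denominator vanishes, we set the next state to zero. This convention is absorbed by the error in (4).

Write $s^*=(a,-\tilde a,-c)$. Replacing $s$ by $s^*$ and $\xi'_m$ by $-\xi'_m$ fixes $Yp$ and negates $Y\tilde p$. It therefore replaces $\Phi_m(s)$ by $\Phi_m(s)^*$. Since $0^*=0$, we obtain:

> $(\star)$ Given the environment, a chain started from $s=0$ at any layer has a symmetrically distributed final coordinate $c$.

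**Step 3: One step at finite width.** Consider the entries of $N,\tilde N,K$. Consider also the inner products, divided by $n$, among $h_m$, $\tilde h_m$ and the columns of $DU$ and $\tilde DU$. Given the earlier layers and $t_m$, each is an average of $n$ i.i.d. variables. These variables are uniformly subexponential as long as $|h_{m-1}|^2/n$ and $|\tilde h_{m-1}|^2/n$ are bounded. Given the environment, the last two columns of $A$ and $\tilde A$ have centered Gaussian entries of variance at most $2/n$.

Let $\mathcal E$ be the event that, in every layer, all these averages are within $\eta$ of their conditional means and these columns have norm at most $\eta$.

The required boundedness is automatic for sine. For ReLU, $q_m=2\varrho|h_m|^2/n$ has conditional mean $\varrho(q_{m-1}+1)$. Until the first violation of $\mathcal E$, induction gives $q_m\in[\varrho/2,\,2/(1-\varrho)]$ for $m\ge1$, and likewise for $\tilde q_m$. Bernstein's inequality now yields
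$$\Pr(\mathcal E^c)\le CMe^{-cn^{1/3}}\le n^{-M}. \tag{6}$$

The conditional means of $N$ and $\tilde N$ are $I$. For sine, average over the uniform bias. For ReLU, negating $(Y,b)$ complements the gates and fixes all products of two entries of $Y$.

Since $\xi,\xi'$ are independent of the gates, the conditional mean of $K$ is block diagonal, $\operatorname{diag}(K_0,\kappa I_2)$. By Cauchy–Schwarz, $\|K_0\|\le1$ and $|\kappa|\le1$.

Let $A_0,\tilde A_0$ be the first two columns of $A,\tilde A$, and put
$$L_m=\max(\|A_0\|,\|\tilde A_0\|,|\kappa|).$$
As $A^TA\preceq N$ and $\tilde A^T\tilde A\preceq\tilde N$, we have $L_m\le1+C\eta$ on $\mathcal E$. Substituting in (5) gives, on $\mathcal E$,
$$\Phi_m(s)=\big(A_0a,\;\tilde A_0\tilde a,\;\kappa c+a^T(K_0-\kappa I)\tilde a\big)+\operatorname{err}_m(s), \tag{7}$$
with $\|\operatorname{err}_m(s)\|\le C\eta$ for every state.

Formula (5) is smooth in $(p,\tilde p)$ and the five matrices when $N,\tilde N$ are near $I$. Moreover, $p,\tilde p$ have bounded derivatives in $s$ when $|a|,|\tilde a|$ are small and $|c|\le c_0$ for a fixed $c_0<1$. On such a convex region, $\operatorname{err}_m$ is therefore also $C\eta$-Lipschitz.

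**Step 4: Active layers contract.** For a unit vector $w\in\mathbb R^2$, the number $|A_0w|$ is the length of the projection of $DUw/\sqrt n$ onto the columns of $Q$. In each case below, the conditional mean Gram matrix of $h_m/\sqrt n,\tilde h_m/\sqrt n$ is uniformly nonsingular. On $\mathcal E$, this length is therefore within $C\eta$ of its population counterpart: the $L^2$ length of the projection of $D\,(U\cdot w)$ onto $\operatorname{span}(\sigma(z),\sigma(\tilde z))$.

Here and in the rest of this step, symbols denote a single row. We write $u,\tilde u$ for the corresponding entries of $W_mh_{m-1},W_m\tilde h_{m-1}$. The same arguments apply to $\tilde A_0$.

*Sine, layer group.* In every layer, $\mathbb E[2\sin^2z]=1$ and $\mathbb E[2\sin z\sin\tilde z]=\mathbb E\cos(z-\tilde z)>0$. At an active layer, $z-\tilde z=u+\tilde u$ is thus a centered Gaussian of variance
$$V=\tfrac2n|h_{m-1}+\tilde h_{m-1}|^2\ge2-8\eta .$$
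The unit functions $\sqrt2\sin z$ and $\sqrt2\sin\tilde z$ have inner product $e^{-V/2}$, and $|\kappa|=e^{-V/2}$.

Averaging over $b$ shows that $\sqrt2\cos z\,(U\cdot w)$ is orthogonal to the first of these functions. Its inner product with the second has absolute value
$$|\mathbb E[\sin(u+\tilde u)\,U\cdot w]|\le\sqrt V\,e^{-V/2},$$
by Gaussian integration by parts. Its squared projection is therefore at most $V/(e^V-1)$. This function decreases, and $2/(e^2-1)<0.56^2$. Hence $L_m\le0.56+C\eta$.

*ReLU, layer group.* At an active layer, $z=u+b$ and $\tilde z=-\tilde u+b$. The variances of $u,\tilde u$ lie in a fixed compact subset of $(0,\infty)$, and their covariance is nonnegative. Since $b$ is independent of them, $(z,\tilde z)$ is a nondegenerate Gaussian. Thus $|\kappa|=2\Pr(z>0,\tilde z>0)<1$, and $\sigma(z),\sigma(\tilde z)$ are linearly independent.

Suppose that $\mathbf 1_{z>0}\,(U\cdot w)=\lambda_1\sigma(z)+\lambda_2\sigma(\tilde z)$ almost surely. The quadrant $z<0<\tilde z$ forces $\lambda_2=0$. Then the linear forms $U\cdot w$ and $\lambda_1z$ agree on a half-space, and hence everywhere. Comparing coefficients of $b$ gives $\lambda_1=0$, contradicting $w\ne0$.

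The projection of the unit function $D\,(U\cdot w)$ therefore has length less than one. The vector $w$ and the coefficients of $u,\tilde u$ in $U$ range over a compact set. By continuity, $L_m\le\lambda_0+C\eta$ for some $\lambda_0=\lambda_0(\varrho)<1$.

*Sine, row group.* Now $\sigma(\tilde z)=e\sin(\tilde u+b)$ and $\tilde D=\sqrt2\,e\cos(\tilde u+b)$, with $e$ an independent uniform sign. Every cross moment between the two networks vanishes. Within each network, the gate times $U\cdot w$ is orthogonal to the activation, by averaging over $b$. Hence $K_0=0$, $\kappa=0$ and $L_m\le C\eta$.

**Step 5: Coupling.** Let $m_0$ be the first active layer, if there is one. Start a second chain at $s^0_{m_0}=0$, and advance it with the same maps $\Phi_m$. By $(\star)$, $\mathbb E[\arcsin c^0_{M-1}\mid\gamma]=0$. This identity is not conditioned on $\mathcal E$.

Put $\lambda=0.6$ for sine and $\lambda=(1+\lambda_0)/2$ for ReLU. On $\mathcal E$, equation (7) shows that $|a|$ and $|\tilde a|$ grow by at most $C\eta$ per layer. They therefore stay below $CM\eta$ in both chains. It also gives
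$$|c_m|\le|\kappa|\,|c_{m-1}|+CM^2\eta^2+C\eta .$$
From layer $m_0$ onward, both chains consequently satisfy
$$|c|\le\lambda+CM^3\eta^2+CM\eta\le c_0:=(1+\lambda)/2 .$$

On this convex region, (7) bounds the Lipschitz constant of $\Phi_m$ by $L_m+CM\eta$. All inactive layers together contribute a factor of at most $(1+CM\eta)^M\le2$. An active layer contributes at most $\lambda$ for the layer group. For the row group it contributes at most $C\eta$, because the quadratic term in (7) vanishes. Also, $\arcsin$ is Lipschitz on $[-c_0,c_0]$.

For the layer group, let $k$ be the number of active layers. If $k\ge1$, then $|c_{M-1}-c^0_{M-1}|\le2\lambda^{k-1}$ on $\mathcal E$. If $k=0$, we bound the covariance by one. Equations (4) and (6) give
$$\mathbb E_\gamma|\operatorname{Cov}(g(v),g(\gamma v))|\le C\,\mathbb E\lambda^k+Cn^{-M}\le C\Big(\frac{1+\lambda}2\Big)^{|J|}.$$
For sine, the base is $4/5$.

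For the row group, (7) already gives $\|s_{m_0}\|\le C\eta$. The corresponding bound is $C(C\eta)^{|J|}+Cn^{-M}\le n^{-|J|/4}$. ∎

## C. Proof of Theorem 5.3

We repeatedly use the identity
$$\mathbb E_b[2\sin(u+b)\sin(u'+b)]=\cos(u-u'). \tag{8}$$

**Lemma C.1.** *If $0<\epsilon_1\le1$ and $\epsilon_{m+1}=1-e^{-\epsilon_m}$, then $\epsilon_m\le2/(m+1)$ and $m\epsilon_m\to2$. Moreover, $\mathbb E_\mu r_j^2\le4$ for all $n$, $M$ and $X$.*

*Proof.* We have $1/(1-e^{-x})=\frac12+\frac12\coth\frac x2$. Hence $1/\epsilon_{m+1}-1/\epsilon_m$ is at least $1/2$ and tends to $1/2$. This proves the first two claims.

Let $d_m=|h_m(x_j)-h_m(x_0)|^2/n$. By (8), $\mathbb Ed_1\le1$ and $\mathbb E[d_{m+1}\mid d_m]=1-e^{-d_m}$. Jensen's inequality gives $\mathbb Ed_m\le2/(m+1)$. Finally, $\mathbb Er_j^2=2M\,\mathbb Ed_{M-1}\le4$. ∎

*Proof of Theorem 5.3.* Since $\Delta\le B^2$, we may assume that $M\le n$ and that $M$ exceeds any constant depending on $X$. Consider the layer group first.

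Index the activation vectors of the two networks at the points of $X$ by $2q+2$ symbols. Let $\hat K_m(i,j)$ be $2/n$ times the inner product of vectors $i$ and $j$ in layer $m$. By (8), the conditional mean of $\hat K_{m+1}(i,j)$ is
$$\exp\Big(-\tfrac12\hat K_m(i,i)-\tfrac12\hat K_m(j,j)+t\,\hat K_m(i,j)\Big).$$
Here $t=t_{m+1}$ if $i$ and $j$ belong to different networks, and $t=1$ otherwise. Diagonal entries have conditional mean one. By Hoeffding's inequality, all entries are within $\eta'=C\sqrt{\log n/n}$ of their conditional means, except with probability $C_X/n$.

Define $K_1(i,j)=e^{-|x-x'|^2/2}$, where $x,x'$ are the corresponding points, and $K_{m+1}=e^{-1+tK_m}$. The exponents in both recursions are nonpositive, and $\exp$ is 1-Lipschitz on that range. On the preceding event, induction gives $|\hat K_m-K_m|\le2m\eta'$.

Within one network, $1-K_m$ follows the recursion of Lemma C.1. The covariance $\Sigma$ of the contrasts computed from $K_{M-1}$ therefore tends to $2(I+\mathbf 1\mathbf 1^T)$ as $M\to\infty$. We may assume $\Sigma\succeq I$.

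Between the networks, all entries of $K_m$ lie in $(0,1]$ and evolve under the same map. This map is 1-Lipschitz when $t=1$ and $e^{-1}$-Lipschitz when $t=-1$. If $k$ matrices are negated, any two cross entries of $K_{M-1}$ differ by at most $e^{-k}$.

Given the hidden layers, $(r(v),r(\gamma v))$ is a centered Gaussian. Each entry of its covariance is $M$ times an alternating sum of four entries of $\hat K_{M-1}$. This covariance thus differs entrywise from $\Sigma\oplus\Sigma$ by at most $2Me^{-k}+8M^2\eta'$.

If $\Sigma_1\succeq I$, then $\mathrm{TV}(N(0,\Sigma_1),N(0,\Sigma_2))\le C\|\Sigma_1-\Sigma_2\|_F$. This follows from Pinsker's inequality and the Gaussian divergence formula when the right side is small, and is trivial otherwise. On average over $\gamma$, the law of $(r(v),r(\gamma v))$ is therefore within
$$C_X\big(M\,\mathbb Ee^{-k}+M^2\eta'\big)$$
of a product law. The covariance of two $[0,B]$-valued functions of the two components is at most $3B^2$ times this distance in absolute value. Finally,
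$$M\,\mathbb Ee^{-k}=M\Big(\frac{1+e^{-1}}2\Big)^{M-2}\le C\,0.7^M ,$$
and (1) proves the first bound.

For the row group, the recursion within each network is unchanged. The cross entries have conditional mean zero when the row signs are included in the averaging. The same argument applies without the term $Me^{-k}$. ∎

## D. Proof of Theorem 6.1

Call a quadruple *$\zeta$-accurate*, for $0<\zeta\le1$, if
$$1\le\omega\le2,\qquad|\alpha\omega-1|\le\zeta,\qquad|\beta-1|\le\zeta,\qquad|\phi+\pi/2|\le\zeta .$$
A standard Gaussian quadruple has this property with probability at least $c\zeta^3$.

**Lemma D.1.** *If every quadruple of a head is $\zeta$-accurate, then $\|\hat r_j-r_j\|_{L^2(\mu)}\le CM^{3/2}(\zeta+1/n)$.*

*Proof.* Fix $x$ and put $u_m=W_mh_{m-1}$. Let $E_m$ be the $L^2$ norm of one coordinate of $\hat u_m-u_m$. It does not depend on the coordinate, and $E_1=0$. Equation (2) reads
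$$\hat u_m(i)=\sum_j\hat W_{ij}\hat h_j,\qquad\hat W_{ij}=\alpha_m\sin(\omega_mW_m(i,j)),\qquad\hat h_j=\cos\big(\hat u_{m-1}(j)+\beta_mb_{m-1}(j)+\phi_m\big).$$
Given the earlier layers, the summands of $\hat u_m(i)-u_m(i)$ are independent and odd in $W_m(i,j)$. They are therefore centered, and their second moments add. As $|\hat h_j|\le1$,
$$E_m\le\sqrt2\,\|\hat h_j-h_{m-1}(j)\|_{L^2}+\sqrt n\,\|\hat W_{ij}-W_m(i,j)\|_{L^2}.$$
Since $|\sin s-s|\le|s|^3/6$, the second term is at most $C(\zeta+1/n)$.

In the first term, $\hat h_j$ is within $(\pi+1)\zeta$ of $\sin(\hat u_{m-1}(j)+b_{m-1}(j))$. The bias is independent of $(\hat u_{m-1},u_{m-1})$, and (8) gives
$$2\,\mathbb E_b\big(\sin(\hat u+b)-\sin(u+b)\big)^2=2\big(1-\cos(\hat u-u)\big)\le(\hat u-u)^2 .$$
Hence $E_m\le E_{m-1}+C(\zeta+1/n)$. Since $u_M=f_v(x)-b_M$, the lemma follows. ∎

*Proof of Theorem 6.1.* Constants may now depend on $q,B,\varepsilon,H$. We prove the bounds with an absolute multiple of $\varepsilon$, which suffices after rescaling.

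**Approximating the classifier.** Under $\mathcal D$, the density of $v$ is at most $2B$, so $\mathbb E_{\mathcal D}|r|^2\le8Bq$. Choose a cube, depending only on $q,B,\varepsilon$, that contains $r$ with probability at least $1-\varepsilon$. Cut $H$ off continuously outside this cube and extend it periodically. The Weierstrass theorem gives
$$H'(r)=\sum_{k\le k_0}a_k\sin(w_k\cdot r+\varphi_k),\qquad\mathbb E_{\mathcal D}|H'(r)-H(r)|\le3\varepsilon .$$
This trigonometric polynomial does not depend on $n$, $M$, $X$ or $\mathcal D$.

**Finding good heads.** Take $\zeta=\varepsilon'M^{-3/2}$ and $n\ge M^{3/2}/\varepsilon'$, for a small constant $\varepsilon'$. Call a head *$k$-good* if all its quadruples are $\zeta$-accurate and $(w,\phi_0)$ is within $\varepsilon'$ of $(w_k,\varphi_k)$. By Lemma D.1, such a head satisfies
$$\mathbb E_{\mathcal D}|\psi-\sin(w_k\cdot r+\varphi_k)|\le C\varepsilon' .$$
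Choose $\varepsilon'$ so that $C\varepsilon'\sum_k|a_k|\le\varepsilon$.

A head is $k$-good with probability at least $\pi_0$, where
$$\pi_0=cM^{-9/2},\qquad\pi_0=c\,2^{-M}M^{-9/2},\qquad\pi_0=(cM^{-9/2})^M$$
for the coherent, scrambled and independent initializations respectively.

Take $R=\lceil C/\pi_0\rceil$ heads and split them into $k_0$ nearly equal groups. With probability at least $1-\varepsilon$, the $k$-th group contains a $k$-good head for every $k$. Give one such head the coefficient $\sqrt R\,a_k$, and give all other heads coefficient zero. This defines $\theta^*$ with $|\theta^*|\le C\sqrt R$.

The hinge loss is 1-Lipschitz and equals $|y-H|$ at a prediction $H\in[-1,1]$. The hinge risk of $\theta^*$ is thus at most $\mathbb E_{\mathcal D}|y-H(r)|+4\varepsilon$.

**Training.** The hinge risk is convex in $\theta$. Per-example subgradients have norm at most one, so clipping has no effect. With $\tau=R^{-1/2}$, the observations are unbiased subgradients with second moment at most $2$.

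We use the standard bound for stochastic subgradient descent (Nemirovski et al., 2009). Under these conditions, start from zero and use step size $D/\sqrt{2T}$. The average iterate then has expected risk at most $D\sqrt{2/T}$ above that of any point of norm at most $D$.

Taking $D=C\sqrt R$ and $T=CR$ makes this excess at most $\varepsilon$. Classification error is at most hinge risk, and the event that a good head is missing contributes at most $\varepsilon$. The cost is $T/\tau^2=CR^2$, which gives all three bounds.

**The slope task.** It remains to find a fixed $H$ that predicts the slope from one contrast. Primes denote derivatives in the first input coordinate, at an arbitrary fixed point.

The phases $z_m\bmod2\pi$ are uniform and independent of $(z'_m,z''_m)$ and the earlier layers. Hence $\Lambda_m=2|h'_m|^2/n$ is a product of $m$ independent factors. Each factor is an average of $n$ independent copies of $2\cos^2(b)\,\xi^2$, with $\xi\sim N(0,1)$. It has mean $1$ and variance $7/(2n)$. For $n\ge CM$,
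$$\mathbb E\Lambda_m=1,\qquad\operatorname{Var}\Lambda_m\le CM/n\le1/3 .$$
Given the hidden layers, $f'_v(0)\sim N(0,\Lambda_{M-1})$. Thus $\Pr(|f'_v(0)|\le2\varepsilon)=O(\varepsilon)$ once $n\ge CM/\varepsilon$.

Next, $h''_m=\cos z_m\circ z''_m-\sin z_m\circ(z'_m)^2$. Averaging over the phase gives, for each coordinate,
$$\mathbb E(z''_{m+1})^2=\mathbb E(z''_m)^2+\mathbb E(z'_m)^4\le\mathbb E(z''_m)^2+4 ,$$
because $\mathbb E(z'_m)^4=3\,\mathbb E\Lambda_{m-1}^2$, with $\Lambda_0=1$. As $z''_1=0$, we obtain $\mathbb E(f''_v)^2\le4M$ at every point.

Take $x_0=0$ and $x_1=(\varepsilon^2/\sqrt M,0,\dots,0)$. Taylor's formula with integral remainder gives $\|r/\varepsilon^2-f'_v(0)\|_{L^2}\le\varepsilon^2$. By Chebyshev's inequality, this error exceeds $\varepsilon$ with probability at most $\varepsilon^2$. The function
$$H(r)=\max\big(-1,\min(1,r/\varepsilon^3)\big)$$
therefore equals the label with probability $1-O(\varepsilon)$. It does not depend on $n$ or $M$, so the first part applies with $q=B=1$. ∎
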